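# Sparse Topic Modeling: A Short Proof of the Near-Optimal Rates for the Word-Topic Matrix

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Estimation of the word-topic matrix with a growing number of topics is revisited. An elementary proof is given of the main theorem of Wu, Zhang, and Cai (2023, Theorem 4.1) in corrected form. A correction is needed because the printed statement is false: its estimator is too biased, its $\ell_1$ bound uses the wrong sparsity parameter, and its logarithmic factor is too small for superpolynomial vocabularies. A counterexample is given for each point. The corrected rates, with no loss in the number of topics, are proved for a tuning-free estimator under weaker conditions on the model. The proof consists of Bernstein's inequality, a variance identity, and a linear identity for the estimation error.

**KEYWORDS:** Anchor words; Instrumental variables; Matrix factorization; Sparsity; Topic modeling

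## 1. Introduction

Topic models summarize a large collection of texts by a few distributions over words. In the probabilistic latent semantic indexing (pLSI) model of Hofmann (1999), one observes $n$ documents of about $N$ words each, written in a vocabulary of size $p$. The expected word frequencies factor as
$$D^*=AW,$$
where the columns of $A\in\mathbb R^{p\times K}$ are the $K$ topics and the columns of $W\in\mathbb R^{K\times n}$ are the topic weights of the documents. The factorization is identifiable when $W$ has full rank and every topic has an *anchor word*, one that no other topic uses (Donoho and Stodden 2004).

Wu, Zhang, and Cai (2023), henceforth WZC, estimate $A$ by a singular value decomposition, a one-class support vector machine, support screening, and a constrained likelihood. Their Theorem 4.1, which we call the WZC theorem, asserts that with probability $1-o(n^{-1})$,
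$$\|\hat A-A\|_F\lesssim K\sqrt{\frac{\log n}{Nn}},\qquad \mathcal L_1(\hat A,A)\lesssim K\sqrt{\frac{s_A\log n}{Nn}}. \tag{1}$$
Here $\mathcal L_1$ is the entrywise $\ell_1$ loss, and $s_A$ bounds the number of nonzero entries in a row of $A$.

This article gives a short proof of these rates. We do not prove the statement as printed, because it is false. We prove it with three amendments, and show that none of them can be dropped even when the other two are made.

1. In the $\mathcal L_1$ bound, $s_A$ is replaced by $\|A\|_0$, the total number of nonzero entries.
2. The factor $\log n$ is claimed when $\log p\lesssim\log n$. For larger $p$ it becomes $\log(np)$, both in the rates and in the separation condition on non-anchor words.
3. The WZC algorithm is replaced by a simpler one. Its likelihood step can have a bias of order $1/N$, which violates (1) when $n$ is much larger than $N$.

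### 1.1. Related Work

Arora, Ge, and Moitra (2012) and Arora et al. (2013) recover $A$ by finding anchor words in a co-occurrence matrix and regressing the other words on them. We follow this plan. The closest results are those of Bing, Bunea, and Wegkamp (2020a,b). The second article obtains the $\mathcal L_1$ rate $K\sqrt{\|A\|_0\log(n\vee p)/(Nn)}$, with a lower bound that matches up to the logarithm. Its upper bound takes the anchor words as given, and the selection method of the first article needs an incoherence condition on $W$.

A second line of work analyzes empirical singular vectors. It includes Ke and M. Wang (2024) and Ke and J. Wang (2024) for fixed $K$. Fan, Ke, and Shi (2026) extend it to growing $K$, at the rate for dense $A$. They also identify and remove a plug-in bias in a related density estimation problem.

The first amendment is due to Tran, Liu, and Donnat (2023, sec. 1.2.3), who report that the argument of WZC yields $\|A\|_0$ rather than $s_A$. We have not seen the other two defects recorded. Our account of WZC rests on the published article and not on its supplement.

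### 1.2. Contribution

The main contribution is a short, self-contained proof that covers both anchor selection and estimation. It needs no singular vector perturbation, no stability analysis of a support vector machine, no support recovery, and no likelihood expansion. Exact recovery of the anchor words is not needed either.

The same proof gives more than the corrected theorem. It needs no lower bound on the nonzero entries of $D^*$ and no eigenvalue condition on $A$, and it does not require $N^{3/4}\ge p$. The $\mathcal L_1$ bound holds with no separation between anchor and non-anchor words. The counterexamples are a second contribution and play no part in the proof.

### 1.3. Organization

Section 2 sets up the model and Section 3 defines the estimator. Section 4 states the upper bounds and the negative results, and Section 5 is a discussion. The proofs follow in Supplements A and B.

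## 2. Problem Formulation

### 2.1. Notations

For a matrix $X$, we write $X_j$ for its $j$th **row**. For an ordered index set $S$, the submatrices $X_S$, $X_{\cdot S}$ and $X_{SS}$ keep the rows, the columns, and both. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\mathcal L_1(\hat A,A)=\sum_{j,k}|\hat A_{jk}-A_{jk}|$. Coordinate vectors are $e_j$, the all-ones vector is $\mathbf 1$, and $\mathbb S_K$ is the probability simplex in $\mathbb R^K$.

Limits are taken as $n\to\infty$, and $p,N,K$ may depend on $n$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the constants in the assumptions. Losses are understood up to a permutation of the topics. Throughout,
$$L=\log(np),\qquad \epsilon=\sqrt{\frac{pL}{Nn}}.$$

### 2.2. Model Setup

The matrices $A$ and $W$ are nonnegative with unit column sums. Document $i$ consists of $N_i\asymp N$ independent draws from column $i$ of $D^*=AW$, and the documents are independent. The observed relative frequencies form the $p\times n$ matrix $D$.

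*Assumption 1.* For every topic $k$, some row of $A$ has support $\{k\}$. The index of such a row is called an anchor word.

Let $\pi=D^*\mathbf 1$ and $r=W\mathbf 1$ be the total masses of the words and of the topics, and put
$$B=\operatorname{diag}(\pi)^{-1}A\operatorname{diag}(r),\qquad V=\operatorname{diag}(r)^{-1}W,\qquad M=\frac nK VV^\top .$$
The rows of $B$ and $V$ are probability vectors, and $B$ has the same support as $A$. Word $j$ is an anchor of topic $k$ exactly when $B_j=e_k$.

## 3. Methodologies

### 3.1. Recovery of the Word-Topic Matrix A

The normalized co-occurrence matrix of the population is
$$\frac nK\operatorname{diag}(\pi)^{-1}D^*D^{*\top}\operatorname{diag}(\pi)^{-1}=BMB^\top .$$
It is the Gram matrix of the points $B_j\in\mathbb S_K$ for the norm $\|x\|_M^2=xMx^\top$. The anchors are the vertices of the simplex, so they can be found by repeatedly taking a farthest point. If $S$ lists one anchor per topic, the columns indexed by $S$ form $BM$ and the $S\times S$ block is $M$. This determines $B$, then $r=B^\top\pi$, and then $A$.

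### 3.2. Algorithm Description

**Algorithm 1** Estimation of $A$ from the documents and $K$

1. Split each document at random into three parts whose sizes differ by at most one. Call the three frequency matrices $X,X',Y$. They are independent, and each has mean $D^*$.
2. Put $\hat\pi=Y\mathbf 1$, $\hat\Pi=\operatorname{diag}(\hat\pi)$, and
$$G=\frac nK\hat\Pi^{-1}XY^\top\hat\Pi^{-1},\qquad G'=\frac nK\hat\Pi^{-1}X'Y^\top\hat\Pi^{-1}.$$
3. Start from $S=\emptyset$. For $K$ rounds, append to $S$ a word $j$ that maximizes
$$\hat f(j)=\min\left\{(e_j-z)^\top G'(e_j-z):\ z\ge0,\ \|z\|_1\le1,\ \operatorname{supp}(z)\subseteq S\right\}.$$
4. Compute $\check B=G_{\cdot S}G_{SS}^{-1}$ and $\hat r=\check B^\top\hat\pi$.
5. Let $\hat B_j$ be the Euclidean projection of $\check B_j$ onto $\mathbb S_K$, and output $\hat A=\hat\Pi\hat B\operatorname{diag}(\hat r)^{-1}$.

If a required inverse does not exist, the output is arbitrary.

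*Remark 1.* The ingredients are known. Documents are split in Arora, Ge, and Moitra (2012) and Mao, Sarkar, and Chakrabarti (2018). Step 3 is the successive nonnegative projection algorithm of Gillis (2014), written for a Gram matrix. The population formula behind Step 4, and the use of the simplex to adapt to sparsity, are in Bing, Bunea, and Wegkamp (2020b). We analyze Step 4 as a regression of $X$ on $X_S$ with the replicate $Y_S$ as an instrument, a classical remedy for measurement error (Fuller 1987). Computing $\hat r$ *before* the projection lets most of the noise in it cancel exactly.

*Remark 2.* On the event used in the proof, $G'_{SS}$ is within $o(1)$ of a principal submatrix of $M$ in every round. Step 3 then consists of $pK$ convex quadratic programs in fewer than $K$ variables.

## 4. Theoretical Results on Estimation

The remaining assumptions are also taken from WZC.

*Assumption 2.* The eigenvalues of $(K/n)WW^\top$ lie between two positive constants.

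*Assumption 3.* $\|A_j\|_1\asymp K/p$ for every word $j$.

*Assumption 4.* $r_k\asymp n/K$ for every topic $k$.

We write **(H)** for all the conditions that the WZC theorem places on the model. These are Assumptions 1–4 together with the following.

* **(H1)** The eigenvalues of $A^\top\operatorname{diag}(A\mathbf 1)^{-1}A$ lie between two positive constants.
* **(H2)** Every nonzero entry of $D^*$ is at least $\eta$, where $\eta\gg L\left(\frac{K^{3/2}}{\sqrt{N(n\wedge p)}}\vee\frac{pK}{N^2}\right)$.
* **(H3)** Every non-anchor word $j$ satisfies $\rho_j:=\dfrac{\sum_kB_{jk}\|V_k\|}{\|\sum_kB_{jk}V_k\|}>1+K^2\sqrt{\dfrac{p\log n}{Nn}}$.
* **(H4)** $nN\gg p\log n$, $N^{3/4}\ge p$, and $K^2\ll N\log n$.

### 4.1. Upper Bounds for Recovering A

**Theorem 4.1.** *Suppose that Assumptions 1–4 hold, $N\gtrsim pL$, and $K\epsilon\to0$. With probability $1-O((np)^{-2})$, the output of Algorithm 1 satisfies*
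$$\mathcal L_1(\hat A,A)\lesssim K\sqrt{\frac{\|A\|_0L}{Nn}}.$$
*Suppose also that, for some constant $c>0$,*
$$1-\max_kB_{jk}\ge c\sqrt K\,\epsilon\quad\text{for every non-anchor word }j. \tag{2}$$
*Then, on the same event,*
$$\|\hat A-A\|_F\lesssim K\sqrt{\frac{L}{Nn}}.$$

The corrected WZC theorem is a special case.

**Corollary 4.1.** *Under (H) and $\log p\lesssim\log n$, with probability $1-o(n^{-1})$, the output of Algorithm 1 satisfies*
$$\|\hat A-A\|_F\lesssim K\sqrt{\frac{\log n}{Nn}},\qquad \mathcal L_1(\hat A,A)\lesssim K\sqrt{\frac{\|A\|_0\log n}{Nn}}.$$

*Remark 3.* To obtain exact unit column sums, project each column of $\hat A$ onto $\mathbb S_p$. This cannot increase the Frobenius loss. The projection moves all coordinates of a nonnegative vector $x$ in the same direction, hence by $|1-\mathbf 1^\top x|$ in $\ell_1$ norm. So it at most doubles the $\mathcal L_1$ loss.

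### 4.2. Lower Bounds

The first result shows that the WZC algorithm does not attain these rates under (H). Its likelihood step is printed with an $\arg\min$, where $\arg\max$ is evidently meant. The result covers both readings.

**Proposition 4.1.** *There are models satisfying (H), with $K=2$, $p=3$ and $n=N^3$, on which the WZC estimator has $\|\hat A-A\|_F\ge c/N$ with probability tending to one. This holds whichever two words it selects as anchors.*

Both bounds in (1) are of order $N^{-2}\sqrt{\log N}$ in these models, so both fail. The other two amendments are needed for every estimator.

**Proposition 4.2.** *Let $K=2$ and $N=(np)^3$, with $n$ even, $p$ divisible by four, and $n,p\to\infty$. There is a constant $c>0$ such that the following hold for every estimator and all large $n$.*

*(a) In some model satisfying (H) with $s_A=1$, we have $\mathcal L_1(\hat A,A)\ge c\sqrt{p/(Nn)}$ with probability at least $c$.*

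*(b) If $\log p/\log n\to\infty$, then in some model satisfying (H), we have $\|\hat A-A\|_F\ge c\sqrt{\log p/(Nn)}$ with probability at least $c$.*

Part (a) with $p=2n$ contradicts the second bound in (1). Part (b) contradicts the first.

## 5. Discussion

Two facts keep the proof short. Greedy selection turns an entrywise error in the Gram matrix into an error of the same order in the selected rows of $B$, with no accumulation over the $K$ rounds. The regression error then obeys an exact linear identity, so one scalar concentration inequality controls all the randomness.

We make no claim about the WZC algorithm when $n$ is small relative to $N$, where its bias may be harmless. Nor do we address the results of WZC on estimating $W$ or on confidence intervals. It would be of interest to know whether (2) can be removed from the Frobenius bound, and whether an equally short argument covers documents shorter than the vocabulary.

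## Supplement A. Proofs of the Upper Bounds

Assumptions 2–4 give, for constants $0<m\le\bar m$,
$$\pi_j\asymp\frac np,\qquad A_{jk}\asymp\frac KpB_{jk},\qquad D^*_{ji}\lesssim\frac Kp,\qquad mI\preceq M\preceq\bar mI. \tag{3}$$

We use Bernstein's inequality in the following form (Boucheron, Lugosi, and Massart 2013, sec. 2.8). A sum of independent centered variables, each bounded by $a$ in absolute value and with total variance $\sigma^2$, exceeds $\sqrt{2\sigma^2x}+ax$ in absolute value with probability at most $2e^{-x}$.

### A.1. Two Lemmas

**Lemma A.1.** *Assume the conditions of the first part of Theorem 4.1. Let $Z$ be one of $X-D^*$, $X'-D^*$, $Y-D^*$. Fix $u\in\mathbb R^p$ and $Q\in\mathbb R^{n\times d}$ with $d\le K$. With probability at least $1-2d(np)^{-4}$,*
$$\|u^\top ZQ\|\lesssim\frac np\,\epsilon\,\|u\|\max_i\|Q_i\|.$$

*Proof.* Scale so that $\|u\|=\max_i\|Q_i\|=1$. Coordinate $k$ of $u^\top ZQ$ is a sum of independent centered terms, one for each draw, each of size $O(1/N)$. Its variance satisfies $\sigma_k^2\lesssim N^{-1}\sum_{j,i}u_j^2D^*_{ji}Q_{ik}^2$. Hence $\sum_k\sigma_k^2\lesssim\max_j\pi_j/N\lesssim n/(pN)$. Bernstein's inequality with $x=4L$, applied to each coordinate, gives
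$$\|u^\top ZQ\|\lesssim\sqrt{\frac{nL}{pN}}+\frac{\sqrt K L}{N}=\frac np\left(\epsilon+\sqrt K\epsilon^2\right)\lesssim\frac np\,\epsilon.\qquad\square$$

The next lemma adapts the strong convexity induction of Gillis and Vavasis (2014) and Gillis (2014) to entrywise errors in a Gram matrix.

**Lemma A.2.** *Suppose that every entry of $G'-BMB^\top$ is at most $\zeta$ in absolute value, and that $\delta:=64\zeta/m\le\frac14\sqrt{m/\bar m}$. Then, after relabeling the topics, Step 3 of Algorithm 1 selects words $j_1,\dots,j_K$ with $B_{j_kk}\ge1-\delta$ for every $k$.*

*Proof.* Suppose the claim holds for the first $t$ selections, where $0\le t<K$. Let $\mathcal C$ be the convex hull of $0,B_{j_1},\dots,B_{j_t}$, and let $f(x)=\min_{y\in\mathcal C}\|x-y\|_M^2$. Since $\|e_j-z\|_1\le2$ in Step 3, we have $|\hat f(j)-f(B_j)|\le4\zeta$. Every $e_k$ is a row of $B$, so the next selected row $x$ satisfies
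$$f(x)\ge f^*-8\zeta,\qquad\text{where } f^*=\max_kf(e_k).$$

Let $y_k\in\mathcal C$ attain $f(e_k)$, and put $v_k=e_k-y_k$.

* If $k>t$, every point of $\mathcal C$ has $k$th coordinate in $[0,\delta]$. So $v_k$, and $v_k-v_l$ for $l\ne k$, have $k$th coordinate at least $1/2$. Their squared $M$-norms are therefore at least $m/4$. In particular, $f^*\ge m/4$.
* If $k\le t$, then $\|v_k\|_M^2\le\|e_k-B_{j_k}\|_M^2\le2\bar m\delta^2\le m/8\le f^*-m/8$.

Since $\sum_kx_ky_k\in\mathcal C$, the variance identity gives
$$
\begin{aligned}
f(x)\le\Big\|\sum_kx_kv_k\Big\|_M^2&=\sum_kx_k\|v_k\|_M^2-\frac12\sum_{k,l}x_kx_l\|v_k-v_l\|_M^2\\
&\le f^*-\frac m8\sum_{k\le t}x_k-\frac m8\sum_{k>t}x_k(1-x_k)\\
&=f^*-\frac m8\Big(1-\sum_{k>t}x_k^2\Big).
\end{aligned}
$$
Comparing the two bounds on $f(x)$ yields $\max_{k>t}x_k\ge\sum_{k>t}x_k^2\ge1-\delta$. Give the maximizing topic the label $t+1$. $\square$

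### A.2. Proof of Theorem 4.1

We use $O(p^2+np)$ scalar tail bounds, each failing with probability at most $2(np)^{-4}$. All statements below therefore hold together with probability $1-O((np)^{-2})$.

**Step 1: The Gram matrices.** Lemma A.1 with $u=e_j$ and $Q=\mathbf 1$ gives $\hat\pi_j=(1+O(\epsilon))\pi_j$. Define
$$U=\hat\Pi^{-1}A\operatorname{diag}(r),\qquad\text{so that}\quad U_j=(1+O(\epsilon))B_j,\quad\hat\Pi^{-1}D^*=UV,\quad\hat\pi^\top U=r^\top. \tag{4}$$

A binomial variable $\xi$ satisfies $\mathbb Ee^{\xi}\le e^{2\mathbb E\xi}$, so $\mathbb P(\xi>2\mathbb E\xi+4L)\le(np)^{-4}$. Since $N\gtrsim pL$, it follows that
$$Y_{ji}\le2D^*_{ji}+C/p\lesssim K/p\qquad\text{for all }j,i. \tag{5}$$

Now write
$$XY^\top-D^*D^{*\top}=(X-D^*)Y^\top+D^*(Y-D^*)^\top .$$
Apply Lemma A.1 with $d=1$ to each entry of the two terms, conditioning on $Y$ for the first. By (3) and (5), every entry is $O(nK\epsilon/p^2)$. Thus $G-UMU^\top$ has entries $O(\epsilon)$, and the same argument applies to $G'$. By (4),
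$$\text{all entries of }G-BMB^\top\text{ and }G'-BMB^\top\text{ are }O(\epsilon). \tag{6}$$

**Step 2: The selected words.** Lemma A.2 applies with $\delta=O(\epsilon)$, so $\|B_{j_k}-e_k\|_1\lesssim\epsilon$. Consequently,
$$U_S=I+\Delta\quad\text{with}\quad\max_k\|\Delta_k\|_1\lesssim\epsilon,\qquad\text{and}\qquad\|G_{SS}^{-1}\|\lesssim1. \tag{7}$$
For the last bound, (6) shows that $G_{SS}-M$ has entries $O(\epsilon)$, hence spectral norm $O(K\epsilon)=o(1)$.

The column sums of $B_S$ are at most $1+K\delta\lesssim1$. By (3) and (5), the column sums of $A_S$, of $D^*_S=A_SW$, and of $Y_S$ are then $O(K/p)$. Therefore the $n\times K$ matrix
$$Q=\frac nK(Y_S)^\top\hat\Pi_{SS}^{-1}$$
has rows of norm $O(1)$. So does $T=VQ$, whose rows are convex combinations of the rows of $Q$.

**Step 3: The regression.** Put $E=\hat\Pi^{-1}(X-D^*)Q$. The set $S$, the topic labels, $\hat\pi$ and $Q$ depend only on $(X',Y)$, which is independent of $X$. Condition on $(X',Y)$ and apply Lemma A.1 with $u=e_j/\hat\pi_j$ for each $j$. Apply it once more with $u=\sum_k(r_k/\hat\pi_{j_k})e_{j_k}$, which has norm $O(p/\sqrt K)$. This gives
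$$\max_j\|E_j\|\lesssim\epsilon,\qquad\|r^\top E_S\|\lesssim n\epsilon/\sqrt K. \tag{8}$$

By (4), $G_{\cdot S}=\hat\Pi^{-1}XQ=UT+E$. Hence
$$F:=G_{SS}-T=\Delta T+E_S$$
has rows of norm $O(\epsilon)$. Since $\check BG_{SS}=G_{\cdot S}$, we obtain the exact identity
$$(\check B-U)\,G_{SS}=E-UF. \tag{9}$$
As $\|U_j\|_1\lesssim1$, the rows of the right side have norm $O(\epsilon)$. By (7) and (4), $\|\check B_j-B_j\|\lesssim\epsilon$.

Projection onto $\mathbb S_K$ does not increase the distance to $B_j$. With $s_j=\|A_j\|_0\ge1$, the two probability vectors $\hat B_j$ and $B_j$ also satisfy
$$\|\hat B_j-B_j\|_1=2\sum_{k:B_{jk}>0}(B_{jk}-\hat B_{jk})_+\le2\sqrt{s_j}\,\|\hat B_j-B_j\|.$$
Using (4) again,
$$\|\hat B_j-U_j\|\lesssim\epsilon,\qquad\|\hat B_j-U_j\|_1\lesssim\sqrt{s_j}\,\epsilon. \tag{10}$$

**Step 4: The topic masses.** The columns of $X$ and $D^*$ sum to one, so $\hat\pi^\top E=0$. Multiplying (9) by $\hat\pi^\top$ gives $(\hat r-r)^\top G_{SS}=-r^\top F$. Substitute $F=\Delta G_{SS}-\Delta F+E_S$ to get
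$$(\hat r-r)^\top=-r^\top\Delta+\left(r^\top\Delta F-r^\top E_S\right)G_{SS}^{-1}. \tag{11}$$
Since $\sum_kr_k=n$, we have $\|r^\top\Delta\|_1\lesssim n\epsilon$. By (7) and (8), the last term of (11) has Euclidean norm $O(n\epsilon^2+n\epsilon/\sqrt K)=O(n\epsilon/\sqrt K)$. Hence $\|\hat r-r\|_1\lesssim n\epsilon=o(n/K)$. Writing $\theta_k=r_k/\hat r_k-1$, we conclude that
$$\hat r_k\asymp n/K,\qquad\|\theta\|_1\lesssim K\epsilon. \tag{12}$$

Now assume (2). There are two cases.

* If all selected words are anchors, then $\Delta$ is diagonal, and $\|r^\top\Delta\|\lesssim\epsilon\|r\|\lesssim n\epsilon/\sqrt K$.
* Otherwise $c\sqrt K\epsilon\le\delta\lesssim\epsilon$. Then $K=O(1)$, and $\|r^\top\Delta\|\lesssim n\epsilon\lesssim n\epsilon/\sqrt K$.

In both cases, (11) gives
$$\|\theta\|\lesssim\sqrt K\,\epsilon. \tag{13}$$

**Step 5: Conclusion.** By the definition of $U$,
$$\hat A-A=\hat\Pi(\hat B-U)\operatorname{diag}(\hat r)^{-1}+A\operatorname{diag}(\theta),$$
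and $\hat\pi_j/\hat r_k\asymp K/p$. From (10), (12), the Cauchy–Schwarz inequality and $\|A\|_0\ge p$,
$$\mathcal L_1(\hat A,A)\lesssim\frac Kp\,\epsilon\sum_j\sqrt{s_j}+K\epsilon\lesssim K\epsilon\sqrt{\frac{\|A\|_0}{p}}=K\sqrt{\frac{\|A\|_0L}{Nn}}.$$
Each column of $A$ has squared norm at most $\max_{j,k}A_{jk}\lesssim K/p$. Under (2), the bounds (10) and (13) therefore give
$$\|\hat A-A\|_F\lesssim\frac Kp\sqrt p\,\epsilon+\sqrt{\frac Kp}\,\sqrt K\,\epsilon=2K\sqrt{\frac L{Nn}}.\qquad\square$$

### A.3. Proof of Corollary 4.1

By (3), $\eta\lesssim K/p$, so (H2) forces $N(n\wedge p)\gg Kp^2L^2$. This gives $N\gg pL$. It also gives $K^2\epsilon^2\ll K/(pL)\le1$, because $K\le p$ by Assumption 1.

It remains to check (2). Let $j$ be a non-anchor word and put $b=\max_kB_{jk}$. If $b\le1/2$, then (2) holds because $\sqrt K\epsilon\to0$. Suppose $b>1/2$. The rows $V_k$ are nonnegative, and their norms are comparable by (3). Keeping only the term with weight $b$ in the denominator of $\rho_j$ gives $\rho_j\le1+C(1-b)/b$. By (H3) and $L\asymp\log n$, we get $1-b\gtrsim K^2\epsilon$. So Theorem 4.1 applies. $\square$

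## Supplement B. Proofs of the Lower Bounds

In this supplement $N_i=N$. Half of the columns of $W$ equal $(2/3,1/3)^\top$, and the other half equal $(1/3,2/3)^\top$. This matrix satisfies Assumptions 2 and 4, and the cosine of the angle between its rows is $4/5$.

### B.1. Proof of Proposition 4.1

Let $N$ be even, $n=N^3$, and
$$A=\begin{pmatrix}1/2&0\\0&1/3\\1/2&2/3\end{pmatrix},\qquad\text{so that}\quad D^*_3=D^*_1+2D^*_2 .$$
All entries of $D^*$ are at least $1/9$, and $\rho_3$ is a constant larger than one. Thus (H) holds.

Given two selected words, the WZC algorithm rescales their rows of $D$ to unit sum, obtaining a $2\times n$ matrix $\tilde W$. For each word $j$, it finds $\mu_j\in\mathbb S_2$ by optimizing $\sum_iD_{ji}\log(\mu_j\tilde W)_i$, subject to a support restriction that is void when $D$ is positive. It outputs $\hat A_{jk}=\|D_j\|_1\mu_{jk}t_k$, with column scalings $t_k>0$.

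By Bernstein's inequality, $\max_{j,i}|D_{ji}-D^*_{ji}|\to0$ in probability. We may therefore assume that $D$ is positive and has no two proportional rows. The objective is then strictly concave.

If the objective is minimized, $\mu_3$ is a vertex. Then $\hat A_3$ has a zero entry, and the error is at least $1/2$. If it is maximized, Gibbs' inequality shows that each selected word is assigned its own vertex. Selecting word 3 again gives an error of at least $1/2$. It remains to treat maximization with words 1 and 2 selected.

In that case $\hat A_{12}=\hat A_{21}=0$, so exchanging the columns gives an error of at least $1/2$. Put $\hat\beta_k=\hat A_{3k}/\hat A_{kk}$, which does not depend on $t_k$. The vector $\hat\beta$ maximizes
$$\sum_iD_{3i}\log(\beta_1D_{1i}+\beta_2D_{2i})\quad\text{subject to}\quad\beta\ge0,\quad\beta_1\|D_1\|_1+\beta_2\|D_2\|_1=\|D_3\|_1 .$$
If $\hat\beta$ is positive, the Lagrange multiplier equals one, as is seen by multiplying the $k$th stationarity equation by $\hat\beta_k$ and summing. Hence $\Psi(\hat\beta)=0$, where
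$$\Psi(\beta)=\frac1n\sum_i\left(\frac{D_{1i}D_{3i}}{\beta_1D_{1i}+\beta_2D_{2i}}-D_{1i}\right).$$

At the true value $\beta=(1,2)$, the $i$th summand is $g(D_{\cdot i})$, with $g(x,y,z)=xz/(x+2y)-x$ and $g(0,0,1)=0$. Let $d=(x,y,z)^\top$ be column $i$ of $D^*$, so that $z=x+2y$ and $g(d)=0$. The function $g$ is bounded by one on the simplex and smooth near $d$. It is homogeneous of degree one, so $\nabla^2g(d)\,d=0$. At $d$,
$$g_{xx}=-4y/z^2,\qquad g_{yy}=8x/z^2,\qquad g_{zz}=0.$$
The column $D_{\cdot i}$ has covariance $(\operatorname{diag}(d)-dd^\top)/N$, and $\mathbb E\|D_{\cdot i}-d\|^3=O(N^{-3/2})$. Taylor's theorem gives
$$\mathbb E\,g(D_{\cdot i})=\frac{xg_{xx}+yg_{yy}}{2N}+O(N^{-3/2})=\frac{2xy}{Nz^2}+O(N^{-3/2}).$$
The average of the $g(D_{\cdot i})$ has variance at most $1/n=N^{-3}$. So for some $c_1>0$, we have $\Psi(1,2)\ge c_1/N$ with probability tending to one.

Suppose that $\|\hat A-A\|_F<c/N$ on this event. Then $\|\hat\beta-(1,2)\|\le Cc/N$, so $\hat\beta$ is positive and $\Psi(\hat\beta)=0$. The partial derivatives of $\Psi$ are bounded by $4$ in absolute value on $[1/2,3]^2$. Hence $\Psi(1,2)\le8Cc/N$, a contradiction for small $c$. $\square$

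### B.2. Proof of Proposition 4.2

We use Assouad's method and a chi-squared bound for a mixture, both standard (Tsybakov 2009, chap. 2). Let $q=p/2$. Let $A^0$ have its first $q$ rows equal to $(1,0)/q$ and its last $q$ rows equal to $(0,1)/q$.

All models below are vanishing perturbations of $(A^0,W)$, with $D^*_{ji}\asymp1/p$. Since $N=(np)^3$, they satisfy Assumptions 1–4, (H1), (H2) and (H4), with uniform constants. Only (H3) needs checking. Let $c_0$ be a small constant.

**(a)** Put $\tau=c_0\sqrt{p/(Nn)}$. For $\sigma\in\{\pm1\}^{q/2}$, obtain $A^\sigma$ from $A^0$ by multiplying rows $2l-1$ and $2l$ by $1+\sigma_l\tau$ and $1-\sigma_l\tau$, for each $l\le q/2$. Every word is an anchor, so $s_A=1$ and (H3) is void.

Flipping one sign changes the law of the data by a Kullback–Leibler divergence of order at most $Nn\tau^2/p=c_0^2$. By Pinsker's inequality, the total variation distance is at most $1/2$ for small $c_0$. Under the uniform prior, any estimate $\hat\sigma$ therefore gets each sign wrong with probability at least $1/4$. Its fraction $\phi$ of wrong signs satisfies $\mathbb P(\phi\ge1/8)\ge1/8$.

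Choose $\hat\sigma$ so that $A^{\hat\sigma}$ is nearest to $\hat A$. Then
$$\mathcal L_1(\hat A,A^\sigma)\ge\tfrac12\mathcal L_1(A^{\hat\sigma},A^\sigma)=\tau\phi,$$
which proves (a).

**(b)** Put $\tau=c_0\sqrt{p\log p/(Nn)}$ and $t=\tau/(1+\tau)$. Let $W'$ have rows $W_1-\tau W_2$ and $(1+\tau)W_2$. For $1\le l\le q/2$, define $A^l$ by
$$qA^l_j=\begin{cases}(1,0),&j=2l-1,\\(1,2t),&j=2l,\\(1,t),&\text{all other }j\le q,\\(0,1-t),&j>q.\end{cases}$$
Both $A^l$ and $W'$ are nonnegative with unit column sums.

In the model $(A^l,W')$, a non-anchor word has $B_j=(1-b,b)$ with $b\asymp\tau$. The cosine between $V_1$ and $V_2$ tends to $4/5$, so
$$\rho_j^2-1=\frac{2b(1-b)\left(\|V_1\|\|V_2\|-V_1V_2^\top\right)}{\|B_jV\|^2}\asymp\tau .$$
Thus (H3) holds, because $\log p\gg\log n$.

The matrices $A^lW'$ and $A^0W$ differ only in rows $2l-1$ and $2l$, by $\mp\tau W_2/q$. Let $\Lambda_l$ be the likelihood ratio of model $l$ to the model $(A^0,W)$. Different perturbations have disjoint supports, so $\mathbb E_0\Lambda_l\Lambda_{l'}=1$ for $l\ne l'$. For small $c_0$,
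$$\mathbb E_0\Lambda_l^2\le(1+C\tau^2/p)^{Nn}\le p^{1/2}.$$
The chi-squared divergence of the uniform mixture of the $q/2$ alternatives from the base model is therefore $O(p^{-1/2})$. Every test between the two has error probabilities summing to at least $1-o(1)$.

Under either labeling of the topics, $\|A^l-A^0\|_F\ge t/\sqrt q\asymp\sqrt{\log p/(Nn)}$. Consider the test that accepts the base model when $\hat A$ is at distance less than $t/(2\sqrt q)$ from $A^0$. Whenever this test errs, the loss is at least $t/(2\sqrt q)$. In one of the models, this happens with probability at least $1/2-o(1)$. $\square$
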